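# How Many Partial Least Squares Components Can a Categorical Predictor Save? An Exact Worst-case Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial partial least squares (PPLS) removes the categorical predictors from a regression by least squares and applies partial least squares (PLS) to what remains. We ask how much this step can change the number of components. For exact fitting of every response, a theorem of Farrell shows that conditioning on a binary predictor saves at most a factor of two. We show that this rule fails at positive tolerances and find its exact replacement. Take a univariate response, and measure the population excess prediction error relative to the signal variance, in the worst case over the coefficients. If $d$ PPLS components meet a tolerance in $(0,1)$ after conditioning on a binary predictor, then $2d+\sum_{i=1}^d\lceil\log_2 i\rceil$ PLS components meet it in the regression without that predictor. For some designs no smaller number does. With $k+1$ levels, the exact bound follows a recursion and grows like $d\log d/\log(1+1/k)$. The same bound, less $k$, is the exact worst-case cost of conditioning relative to treating the predictor as continuous. For a binary predictor, a fixed tolerance and condition number at most $\kappa$, the largest saving factor has order $\log\kappa$. We also find the smallest partial envelope dimension compatible with a given marginal covariance matrix, coefficient matrix and number of levels.

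**KEYWORDS:** Categorical predictor; conjugate gradients; envelope model; low-rank perturbation; partial least squares

## 1 | INTRODUCTION

Clinical and chemometric regressions often combine many continuous measurements with a few categorical variables, such as sex, site or batch. Partial least squares (PLS) summarizes the predictors by a small number of components, and the analyst has three ways to handle a categorical variable. It can be omitted, coded numerically and treated as continuous, or conditioned on. Park et al. (2022)[1] developed the third option. Building on the link between PLS and envelopes[2], they proposed the envelope-based partial PLS (EPPLS) model and the corresponding partial PLS (PPLS) algorithm. The three options work with different covariance matrices, so they need different numbers of components. It is natural to ask how different these numbers can be.

PLS with a univariate response is the conjugate gradient method[3,4], and PPLS is a deflated version of it[5,6]. Deflation does not increase the condition number, but this compares only upper bounds on the numbers of components. The closest comparison of the numbers themselves is due to Farrell (2016)[7]. He proved that a perturbation of rank $k$ multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $k+1$. Hence a rank-one update at most doubles the number of steps that guarantees an exact solution. Abiad et al. (2023)[8] studied such counts for bordered symmetric matrices.

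These results concern exact termination, whereas PLS is almost always stopped early. At a positive tolerance, the classical device spends one polynomial root on each outlying eigenvalue and then compensates for the growth of the polynomial elsewhere[9]. The compensation depends on the condition number. It is also known that a tight cluster of large eigenvalues can cost many more steps than a single eigenvalue[10]. Chen et al. (2026)[11] relate the complexity of linear systems with spectrum in a given set to polynomial approximation on that set. To our knowledge, no earlier result gives the sharp effect of a low-rank change at a positive tolerance.

We determine this effect exactly for a univariate response, in the worst case over the coefficients. The answer does not depend on the tolerance, and it exceeds Farrell's bound by an unbounded factor. One binary predictor can reduce about $d\log_2d$ components to $d$, and it cannot do more.

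Section 2 reviews PPLS. Section 3 gives the exact law and its form under a bounded condition number. Section 4 studies the savings available for a given covariance matrix or design. Section 5 gives a numerical example, and Section 6 is a discussion. All proofs are in the Supporting Information that follows it.

## 2 | REVIEW OF PARTIAL PLS AND ITS CONNECTION TO POLYNOMIALS

Let $\mathbf X_1\in\mathbb R^{p_1}$ contain the continuous predictors, and let $\mathbf X_2\in\mathbb R^k$, $k\ge1$, contain the coded categorical predictors. A factor with $k+1$ levels gives $k$ columns. With all variables centered, the regression and working models of Park et al. (2022)[1] are

$$
\mathbf Y=\boldsymbol\beta_1^T\mathbf X_1+\boldsymbol\beta_2^T\mathbf X_2+\boldsymbol\epsilon,\qquad \mathbf X_1=\boldsymbol\gamma^T\mathbf X_2+\mathbf e, \tag{1}
$$

where $\mathbf Y\in\mathbb R^r$, and $\boldsymbol\epsilon$, $\mathbf e$ and $\mathbf X_2$ are independent. Write $\boldsymbol\Sigma_1$, $\boldsymbol\Sigma_2$, $\boldsymbol\Sigma_{1|2}$ and $\boldsymbol\Sigma_{\mathbf X}$ for the covariance matrices of $\mathbf X_1$, $\mathbf X_2$, $\mathbf e$ and $\mathbf X=(\mathbf X_1^T,\mathbf X_2^T)^T$. We assume that $\boldsymbol\Sigma_{\mathbf X}$ is positive definite. Then

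$$
\boldsymbol\Sigma_1=\boldsymbol\Sigma_{1|2}+\boldsymbol\gamma^T\boldsymbol\Sigma_2\boldsymbol\gamma,\qquad
\boldsymbol\Sigma_{\mathbf X}=\operatorname{diag}(\boldsymbol\Sigma_{1|2},\mathbf 0)+(\boldsymbol\gamma,\mathbf I)^T\boldsymbol\Sigma_2(\boldsymbol\gamma,\mathbf I). \tag{2}
$$

The partial envelope $\mathcal E_{\boldsymbol\Sigma_{1|2}}(\boldsymbol\beta_1)$ is the smallest invariant subspace of $\boldsymbol\Sigma_{1|2}$ containing $\operatorname{span}(\boldsymbol\beta_1)$. Except in Section 4.1, we take $r=1$.

Let $\mathcal P_a$ be the set of real polynomials $P$ of degree at most $a$ with $P(0)=1$. Consider a regression with predictor covariance matrix $\boldsymbol\Sigma$ and coefficient vector $\boldsymbol\beta$. The mean squared prediction error of population PLS with $a$ components exceeds that of least squares by[3,4]

$$
\min_{P\in\mathcal P_a}\boldsymbol\beta^T\boldsymbol\Sigma P(\boldsymbol\Sigma)^2\boldsymbol\beta. \tag{3}
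$$

Omitting $\mathbf X_2$ corresponds to $\boldsymbol\Sigma=\boldsymbol\Sigma_1$, and treating it as continuous corresponds to $\boldsymbol\Sigma=\boldsymbol\Sigma_{\mathbf X}$. PPLS applies PLS to the residuals of $\mathbf Y$ and $\mathbf X_1$ on $\mathbf X_2$, so its excess error is (3) with $\boldsymbol\Sigma_{1|2}$ and $\boldsymbol\beta_1$.

For $x>0$, let $\nu_{1|2}(x)$, $\nu_1(x)$ and $\nu_{\mathbf X}(x)$ count the eigenvalues of the three matrices that exceed $x$. By (2) and the interlacing inequalities of Weyl and Cauchy,

$$
\nu_{1|2}(x)\le\nu_1(x)\le\nu_{\mathbf X}(x)\le\nu_{1|2}(x)+k. \tag{4}
$$

Thus an open subinterval of $(0,\infty)$ that contains no eigenvalue of one matrix contains at most $k$ eigenvalues of each of the others.

## 3 | THE WORST-CASE EFFECT OF CONDITIONING

### 3.1 | Formulation

For $s\in\{0,1\}$, let $R_a(\boldsymbol\Sigma)$ be the maximum of (3) subject to $\boldsymbol\beta^T\boldsymbol\Sigma^{1-s}\boldsymbol\beta\le1$. The choice $s=0$ measures the error as a fraction of the signal variance. The choice $s=1$ measures it over coefficient vectors of length at most one.

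In the eigenbasis of $\boldsymbol\Sigma$, the objective in (3) is convex in $P$ and linear in the squared coordinates of $\boldsymbol\beta$. The minimax theorem therefore gives the known identity[12]

$$
R_a(\boldsymbol\Sigma)=\min_{P\in\mathcal P_a}\max_{\lambda}\lambda^sP(\lambda)^2, \tag{5}
$$

where $\lambda$ ranges over the eigenvalues of $\boldsymbol\Sigma$. The number of components needed at tolerance $\tau$ is

$$
u_\tau(\boldsymbol\Sigma)=\min\{a\ge0:R_a(\boldsymbol\Sigma)\le\tau\}.
$$

At $\tau=0$ this is the number of distinct eigenvalues, and Farrell's theorem gives $u_0(\boldsymbol\Sigma_1)\le(k+1)u_0(\boldsymbol\Sigma_{1|2})$.

Define $N=N_{k,s}$ by

$$
N(0)=sk,\qquad N(j+1)=N(j)+k+c_j,\qquad c_j=\left\lceil\frac{2N(j)+s}{2j+s}\right\rceil, \tag{6}
$$

with the convention $c_0=1$ when $s=0$.

### 3.2 | Theoretical properties

**Proposition 1.** Assume model (1) with $r=1$, and let $0<\tau<1$.

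(a) For $s=0$,

$$
u_\tau(\boldsymbol\Sigma_1)\le N\{u_\tau(\boldsymbol\Sigma_{1|2})\},\qquad
u_\tau(\boldsymbol\Sigma_{1|2})\le N\{u_\tau(\boldsymbol\Sigma_{\mathbf X})\}-k.
$$

(b) For $s=1$, we have $u_\tau(\boldsymbol\Sigma')\le N\{u_\tau(\boldsymbol\Sigma)\}$ for any two matrices $\boldsymbol\Sigma,\boldsymbol\Sigma'$ among $\boldsymbol\Sigma_{1|2}$, $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_{\mathbf X}$.

(c) For $d\ge1$ and either value of $s$,

$$
N_{k,s}(d)=\frac{d\log d}{\log(1+1/k)}+O(kd),
$$

with an absolute implied constant. Moreover, $N_{1,0}(d)=2d+\sum_{i=1}^d\lceil\log_2i\rceil$.

These bounds hold for every $p_1$, every condition number and every coding of $\mathbf X_2$. The first inequality in (a) limits what conditioning can save. The second limits what it can cost, relative to treating $\mathbf X_2$ as continuous. The next result shows that neither can be improved by even one component, and that the same is true of the function $N$ in (b).

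**Proposition 2.** Let $k,d\ge1$ and $0<\tau\le\tau'<1$. Fix a factor with $k+1$ levels, each of positive probability. Each of the following holds in some model (1), with a suitable $p_1$ and a suitable coding of that factor:

(i) $s=0$, $R_d(\boldsymbol\Sigma_{1|2})\le\tau$ and $R_{N(d)-1}(\boldsymbol\Sigma_1)>\tau'$;

(ii) $s=0$, $R_d(\boldsymbol\Sigma_{\mathbf X})\le\tau$ and $R_{N(d)-k-1}(\boldsymbol\Sigma_{1|2})>\tau'$;

(iii) $s=1$, $R_d(\boldsymbol\Sigma_{1|2})\le\tau$ and $R_{N(d)-1}(\boldsymbol\Sigma_{\mathbf X})>\tau'$.

We may take $\tau$ near zero and $\tau'$ near one. In (i), $d$ PPLS components then capture almost all of every signal, while $N(d)-1$ PLS components miss almost all of some signal. Table 1 compares the exact bounds with Farrell's.

**TABLE 1** Bounds on $u_\tau(\boldsymbol\Sigma_1)$ when $u_\tau(\boldsymbol\Sigma_{1|2})=d$ and $s=0$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
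|---|---|---|---|---|---|---|---|---|
| Two levels, $\tau=0$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| Two levels, $0<\tau<1$ | 2 | 5 | 9 | 13 | 18 | 23 | 28 | 33 |
| Three levels, $\tau=0$ | 3 | 6 | 9 | 12 | 15 | 18 | 21 | 24 |
| Three levels, $0<\tau<1$ | 3 | 8 | 14 | 21 | 29 | 37 | 46 | 55 |

The logarithm has a simple source. A polynomial that works for one matrix can fail at $k$ eigenvalues of another in each gap between its roots. The following lemma removes these eigenvalues in batches, without any reference to the condition number.

**Lemma 1.** Let $f(x)=\prod_{i=1}^m(1-x/t_i)$, where $0<t_1\le\dots\le t_m$, and let $1\le l\le m$. Form $g$ by deleting the first $l$ factors and inserting at most $l$ factors $1-x/\theta$, each with $\theta\ge t_l$. Then $|g(x)|\le\max\{1,|f(x)|\}$ for all $x\ge0$.

One modified copy of the polynomial thus removes $j$ eigenvalues beyond its $j$th root. This advances us from gap $j$ to about gap $j(1+1/k)$, so about $\log d/\log(1+1/k)$ copies suffice.

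**Remark 1.** Proposition 1 uses only the matrix relations (2). It therefore also applies to nonsingular sample covariance matrices, with (3) read as the excess mean squared residual over ordinary least squares.

### 3.3 | Bounded condition number

The designs constructed for Proposition 2 are extremely ill conditioned. The logarithmic saving persists when the condition number is only polynomial in $d$.

**Proposition 3.** Let $r=1$, $s=0$ and $0<\tau<1$.

(a) If $\boldsymbol\Sigma_{1|2}$ has condition number at most $\kappa$, then

$$
u_\tau(\boldsymbol\Sigma_1)\le\{1+k(4+2\log_2\kappa)\}\,u_\tau(\boldsymbol\Sigma_{1|2}).
$$

(b) There is $c_\tau>0$ with the following property. For every $\kappa\ge4$, some model (1) with one binary predictor has

$$
u_\tau(\boldsymbol\Sigma_1)\ge c_\tau(\log\kappa)\,u_\tau(\boldsymbol\Sigma_{1|2}),
$$

and both matrices have condition number at most $\kappa$.

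## 4 | SAVINGS FOR A GIVEN COVARIANCE MATRIX OR DESIGN

### 4.1 | Envelope dimension

Section 3 requires one categorical predictor to serve every response. If its relation to $\mathbf X_1$ can instead be matched to the coefficients, the possible saving is much larger. The next result gives it exactly, for any number of responses.

**Proposition 4.** Fix a positive definite $\boldsymbol\Sigma_1$, a matrix $\boldsymbol\beta_1\in\mathbb R^{p_1\times r}$, and a distribution of $\mathbf X_2\in\mathbb R^k$ with nonsingular covariance matrix. Over all models (1) with these values,

$$
\min\dim\mathcal E_{\boldsymbol\Sigma_{1|2}}(\boldsymbol\beta_1)
=\max_{j\ge0}\left\{\operatorname{rank}(\boldsymbol\beta_1,\boldsymbol\Sigma_1\boldsymbol\beta_1,\dots,\boldsymbol\Sigma_1^j\boldsymbol\beta_1)-jk\right\}.
$$

When $k\ge\operatorname{rank}(\boldsymbol\beta_1)$, the minimum is $\operatorname{rank}(\boldsymbol\beta_1)$. In particular, every pair $(\boldsymbol\Sigma_1,\boldsymbol\beta_1)$ with $r=1$ and $\boldsymbol\beta_1\ne\mathbf 0$ arises from a one-component EPPLS model with a binary predictor. This is why Section 3 takes the worst case over responses. The proof combines the chain construction behind Brunovský's canonical form[13] with the decomposition used in inter-battery factor analysis[14].

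### 4.2 | Constructed covariates

Park et al. (2022)[1] note that $\mathbf X_2$ may also be continuous. It can then be constructed from the design. De Jong (1993)[15] proved that PLS with $d$ components fits at least as closely as principal component regression (PCR) with $d$ components. Combining the polynomial proof of that result[4] with the converse interlacing construction of Fan and Pall (1957)[16] gives a multiplicative extension.

**Proposition 5.** Let $k,d\ge1$ and $m=(k+1)(d+1)-1$. Let $\mathbb X$ be a centered data matrix of rank at least $m$ whose positive singular values are distinct. There are $k$ linear combinations of its columns, depending only on $\mathbb X$, $k$ and $d$, with the following property. For every response vector, PPLS that conditions on them and uses $d$ components has residual sum of squares no larger than PCR with $m$ components. If $\operatorname{rank}(\mathbb X)>m$, no $k$ conditioning variables have this property with $m+1$ in place of $m$.

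For example, nine constructed covariates and nine components fit at least as closely as 99 principal components. The construction is explicit, although it requires those principal components to be computed.

## 5 | NUMERICAL EXAMPLE

Let $X_2$ be binary with unit variance, and take

$$
\boldsymbol\Sigma_{1|2}=\operatorname{diag}(1,\,10^4,\,1,\,10^4,\,10^4+0.1),\qquad \boldsymbol\gamma=(v_1,v_2,0,0,0),
$$

where $v_1^2=899991/9999$ and $v_2^2=899100000/9999$. With $s=0$, the polynomial $(1-x)(1-x/10^4)$ gives $R_2(\boldsymbol\Sigma_{1|2})<0.01$.

The eigenvalues of $\boldsymbol\Sigma_1$ are $1$, $10$, $10^4$, $10^4+0.1$ and $10^5$. The corresponding values of $D(y)$ in (8) below are approximately $0.8998$, $8.981$, $89.90$, $89.90$ and $8.1\times10^{10}$. Their reciprocals sum to less than $1.25$, so $R_4(\boldsymbol\Sigma_1)>0.64$.

Two PPLS components therefore capture more than 99% of every signal. Four PLS components, the number suggested by the doubling rule, miss more than 64% of some signal. Five are needed, in agreement with Table 1.

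## 6 | DISCUSSION

We have found the exact worst-case effect of conditioning on the number of PLS components. Conditioning can help or hurt, and at a positive tolerance both effects can exceed what the count of distinct eigenvalues suggests. In numerical terms, a positive semidefinite update of rank $k$ can raise the worst-case conjugate gradient iteration count for a given relative energy error from $d$ to $N_{k,0}(d)$, and no higher.

The results concern approximation error in exact arithmetic, and they do not account for sampling variability. The extremal designs have very tight eigenvalue clusters, and we do not claim that they are typical. Propositions 1–3 and 5 apply to multivariate responses fitted one at a time. The corresponding law for multivariate SIMPLS remains open.

## SUPPORTING INFORMATION

### A | Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* If $x\le2t_l$, every factor of $g$ has modulus at most one. Otherwise put $c=x/t_l-1>1$. Each inserted factor has modulus at most $c$, and each deleted factor has modulus at least $c$. Hence $|g(x)|\le|f(x)|$. ∎

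*Proof of Proposition 1.* In any of the inequalities, let $\boldsymbol\Sigma$ be the matrix on the right and $\boldsymbol\Sigma'$ the matrix on the left. Put $d=u_\tau(\boldsymbol\Sigma)$. By (5), there is $q\in\mathcal P_d$ such that $h(x)=x^sq(x)^2\le\tau$ at every eigenvalue of $\boldsymbol\Sigma$.

*Step 1: normalization.* Replacing a complex factor $1-zx$ by $1-\max(\operatorname{Re}z,0)x$ does not increase its modulus for $x>0$. Since $d$ is minimal, we may assume

$$
q(x)=\prod_{i=1}^d(1-x/\rho_i),\qquad 0<\rho_1\le\dots\le\rho_d.
$$

If $s=1$, divide both matrices by $\tau$, so that the tolerance becomes one, and move every root below one up to one. This does not increase $|q|$ on $[1,\infty)$, and it makes $h\le1$ on $[0,1]$.

Set $f(x)=(1-x)^sq(x)^2$. For either value of $s$, we now have $|f(x)|\le1$ whenever $x>0$ and $h(x)\le\tau$.

*Step 2: the bad eigenvalues.* Call an eigenvalue of $\boldsymbol\Sigma'$ bad if $h>\tau$ there, and good otherwise. Put $\rho_0=0$ and $\rho_{d+1}=\infty$, and say that a bad eigenvalue in $(\rho_j,\rho_{j+1})$ has stage $j$. On this interval $\log h$ is concave. The set where $h>\tau$ is therefore an open subinterval, and it contains no eigenvalue of $\boldsymbol\Sigma$. By (4), each stage has at most $k$ bad eigenvalues.

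For $s=1$, every bad eigenvalue exceeds one. For $s=0$, observe that

$$
\lambda_{\min}(\boldsymbol\Sigma_1)\ge\lambda_{\min}(\boldsymbol\Sigma_{1|2})\ge\lambda_{\min}(\boldsymbol\Sigma_{\mathbf X}).
$$

The second inequality holds because $\boldsymbol\Sigma_{1|2}^{-1}$ is a principal submatrix of $\boldsymbol\Sigma_{\mathbf X}^{-1}$. Since $h$ decreases on $(0,\rho_1)$, stage zero is empty in both cases of (a).

Add dummy points, equal to $\rho_j$ at stage $j\ge1$ and to one at stage zero. We may then assume that stage zero has exactly $sk$ points and every later stage has exactly $k$.

*Step 3: the new polynomial.* A *carrier* opened at stage $j$ consists of the polynomial $\prod_{i>j}(1-x/\rho_i)^2$ and $2j+s$ slots. A slot can hold one factor $1-x/\theta$, where $\theta$ is a point of stage $j$ or later. By Lemma 1 with $l=2j+s$, a carrier multiplied by the factors in its slots has modulus at most one at every good eigenvalue.

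Process the points in order of stage, giving each point two slots. Open a new carrier, at the current stage, only when a slot is needed and all existing slots are full. The product of $q^2$ and all the loaded carriers is $P^2$, where

$$
P(x)=q(x)\prod_{\text{carriers}}\ \prod_{i>j}(1-x/\rho_i)\ \cdot\prod_\theta(1-x/\theta).
$$

Here $j$ is the opening stage of the carrier, and $\theta$ runs over all the points. We have $P(0)=1$, and $P$ vanishes at the bad eigenvalues. At the good ones, $x^sP(x)^2\le h(x)\le\tau$. Thus $u_\tau(\boldsymbol\Sigma')\le\deg P$.

*Step 4: the degree.* Let $b_j$ be one plus the number of carriers opened by the end of stage $j$. The factor indexed by $\rho_{j+1}$ occurs $b_j$ times in $P$. Let $n_j$ be $b_0+\dots+b_{j-1}$ plus the number of points of stages at most $j$. Then

$$
n_0=sk,\qquad n_{j+1}=n_j+b_j+k,\qquad \deg P=n_d.
$$

A carrier opened at stage $i\le j$ has $2i+s$ slots and $2(j-i)$ factors indexed by $\rho_{i+1},\dots,\rho_j$, for a total of $2j+s$. If $v_j$ slots are vacant after stage $j$, it follows that

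$$
2n_j+s=(2j+s)b_j-v_j. \tag{7}
$$

Only the latest carrier can have vacancies, and it is not empty. Hence $0\le v_j<2j+s$ whenever $2j+s>0$, which gives $b_j=\lceil(2n_j+s)/(2j+s)\rceil$. Also $b_0=1$ when $s=0$. By induction, $b_j=c_j$ and $n_j=N(j)$. This proves (b) and the first inequality of (a).

For the second inequality of (a), $\lambda_{\max}(\boldsymbol\Sigma_{1|2})\le\lambda_{\max}(\boldsymbol\Sigma_{\mathbf X})$, and $h$ increases beyond $\rho_d$. Stage $d$ therefore has no bad eigenvalue, and we omit its $k$ dummy points.

*Step 5: growth.* Run the allocation through indefinitely many stages, and let $S_i$ be the total number of slots in the first $i$ carriers. The next carrier opens at stage $\lfloor S_i/(2k)\rfloor+1-s$, so

$$
\max(1,\,S_i/k-1)\le S_{i+1}-S_i\le S_i/k+2.
$$

It follows that $S_i+2k\le2k(1+1/k)^i$ and $S_{2k+i}-k\ge k(1+1/k)^i$. Stages up to $d$ require $2k(d+s)$ slots. Hence $c_d=\log d/\log(1+1/k)+O(k)$, and (7) gives the expansion in (c).

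For $k=1$ and $s=0$, carriers open at stages $1,2,4,8,\dots$. Then $c_j=1+\lceil\log_2(j+1)\rceil$, and summing (6) gives the closed form. ∎

### B | Proof of Proposition 2

We use two classical facts. First, let $\mathcal Y$ be a set of $m$ distinct eigenvalues of $\boldsymbol\Sigma$. Lagrange interpolation at zero gives

$$
1=\sum_{y\in\mathcal Y}P(y)\prod_{y'\ne y}(1-y/y')^{-1}\qquad\text{for }P\in\mathcal P_{m-1}.
$$

As in Greenbaum (1979)[12], it follows from (5) that

$$
R_{m-1}(\boldsymbol\Sigma)\ge\Big\{\sum_{y\in\mathcal Y}D(y)^{-1}\Big\}^{-2},\qquad
D(y)=y^{s/2}\prod_{y'\in\mathcal Y,\ y'\ne y}|1-y/y'|. \tag{8}
$$

Second, if $a_1<b_1<\dots<a_m<b_m$, then $\operatorname{diag}(a_1,\dots,a_m)+\mathbf v\mathbf v^T$ has eigenvalues $b_1,\dots,b_m$ when

$$
v_j^2=\frac{\prod_l(b_l-a_j)}{\prod_{l\ne j}(a_l-a_j)}. \tag{9}
$$

These ratios are positive by interlacing. The characteristic polynomial and $\prod_l(x-b_l)$ are both monic and agree at every $a_j$, so they coincide.

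*The spectrum.* We build $\mathcal Y$ from left to right out of groups, each of which is an isolated point or a cluster. Begin with $sk$ isolated points $\theta_{0i}$. Then, for $j=1,\dots,d$, add the cluster

$$
\rho_j(1+aw_j/c_{j-1}),\qquad a=0,\dots,c_{j-1}-1,\qquad w_j=2^{-d}\sqrt\tau\,\rho_j^{-(j-1)-s/2},
$$

followed by $k$ isolated points $\theta_{j1},\dots,\theta_{jk}$. There are $N(d)$ points in all. For either value of $s$ the first group is a single point, which we place at one.

Let $q(x)=\prod_j(1-x/\rho_j)$. A point $x$ of cluster $j$ satisfies $x\le2\rho_j$, and all roots are at least one. Hence

$$
x^{s/2}|q(x)|\le(2\rho_j)^{j-1+s/2}w_j\le\sqrt\tau.
$$

Any matrix whose eigenvalues all belong to the clusters therefore has $R_d\le\tau$.

Now let a new group tend to infinity with the earlier groups fixed, and compute $D$ from the points placed so far. The earlier values of $D$ are multiplied by factors tending to one. If the new group is an isolated point, its value of $D$ diverges. If it is cluster $j+1$, there are $N(j)$ earlier points. Each of its values of $D$ is then at least a positive constant times

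$$
\rho_{j+1}^{\,N(j)+s/2-(c_j-1)(j+s/2)}.
$$

The exponent is positive by the definition of $c_j$, so these values also diverge.

Placing the groups successively far enough apart makes $D(1)$ arbitrarily close to one and all other values arbitrarily large. The bound in (8) then exceeds $\tau'$. The same holds if the last $k$ isolated points are omitted.

*The matrices.* Let $\mathbf C$ be the diagonal matrix of all cluster points. In each case we take the direct sum of $\mathbf C$ with $k$ blocks indexed by $i$, choosing $\mathbf v_i$ by (9).

For (i), block $i$ of $\boldsymbol\Sigma_{1|2}$ is $\operatorname{diag}(\rho_1,\dots,\rho_d)$. Adding $\mathbf v_i\mathbf v_i^T$ gives a block of $\boldsymbol\Sigma_1$ with eigenvalues $\theta_{1i},\dots,\theta_{di}$. The total update is positive semidefinite of rank $k$.

For (ii), block $i$ of $\boldsymbol\Sigma_{\mathbf X}$ is $\operatorname{diag}(0,\theta_{1i},\dots,\theta_{d-1,i})+\mathbf v_i\mathbf v_i^T$, with eigenvalues $\rho_1,\dots,\rho_d$.

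For (iii), block $i$ of $\boldsymbol\Sigma_{\mathbf X}$ is $\operatorname{diag}(0,\rho_1,\dots,\rho_d)+\mathbf v_i\mathbf v_i^T$, with eigenvalues $\theta_{0i},\dots,\theta_{di}$.

In (ii) and (iii), the first coordinate of each of the $k$ blocks belongs to $\mathbf X_2$. Its Schur complement is the displayed diagonal matrix with the zero deleted. In every case, the first matrix in the claim has its eigenvalues in the clusters. The second has all the points of $\mathcal Y$ as eigenvalues, apart from the last $k$ in case (ii).

Finally, a factor with $k+1$ levels can be coded to have any positive definite $k\times k$ covariance matrix. Choosing $\boldsymbol\gamma$ to satisfy (2) and taking an independent $\mathbf e\sim N(\mathbf 0,\boldsymbol\Sigma_{1|2})$ realizes these matrices in model (1). ∎

### C | Proof of Proposition 3

*Part (a).* Use $d$, $q$ and the stages from Section A, and write $\theta_{j1},\dots,\theta_{jk}$ for the points of stage $j$. Moving each root into the interval between the extreme eigenvalues of $\boldsymbol\Sigma_{1|2}$ does not increase $|q|$ on its spectrum, so we assume that the roots lie there. A good eigenvalue $x$ has $|q(x)|<1$, so $x<2\rho_d$. Thus $|1-x/\theta_{ji}|\le2\kappa$.

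Put $j_0=\lfloor\log(1/\tau)/\{2\log(2\kappa)\}\rfloor$. For each $i\le k$, the polynomial

$$
F_i(x)=q(x)\prod_{1\le j\le\min(j_0,d)}(1-x/\theta_{ji})
$$

has degree at most $2d$ and modulus at most one at the good eigenvalues.

For each $J=2^a(j_0+1)\le d$, $a=0,1,\dots$, and each $i\le k$, form $G_{Ji}$ by replacing the $J$ smallest roots of $q$ with the points $\theta_{ji}$, $J\le j<2J$, $j\le d$. It has degree at most $d$. By Lemma 1, it too has modulus at most one at the good eigenvalues. The product of $q$, all $F_i$ and all $G_{Ji}$ therefore meets the tolerance on the spectrum of $\boldsymbol\Sigma_1$.

Using powers of $1-x/\lambda_{\max}(\boldsymbol\Sigma_{1|2})$ in (5) shows that $d\le1+(\kappa/2)\log(1/\tau)$. Hence $d/(j_0+1)\le1+\kappa\log(2\kappa)\le2\kappa^2$, and there are at most $2+2\log_2\kappa$ values of $J$. The total degree is at most $d+2kd+kd(2+2\log_2\kappa)$.

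*Part (b).* Let $T\ge16$, $L\ge0$ and $d_\ell=4^\ell$. All $O(\cdot)$ constants below are absolute. For $0\le\ell\le L$, level $\ell$ is the interval $[T^\ell,2T^\ell)$. In it place the *roots* $T^\ell(1+a/d_\ell)$ and the *midpoints* $T^\ell\{1+(a+1/2)/d_\ell\}$, for $0\le a<d_\ell$. Let $q\in\mathcal P_d$ have these roots, where $d=\sum_\ell d_\ell\le(4/3)4^L$.

For $x$ in level $\ell$ and $y$ in level $i$,

$$
\log|1-x/y|=
\begin{cases}(\ell-i)\log T+O(1),& i<\ell,\\ O(T^{\ell-i}),& i>\ell,\end{cases} \tag{10}
$$

and the logarithm is positive in the first case. The roots and midpoints of one level form a regular grid. If two of them are $a$ steps apart, then $a/(4d_\ell)\le|1-x/y|\le1$. For a grid point $x$, summing over the other grid points of its level gives

$$
\sum_y\big|\log|1-x/y|\big|=O(d_\ell). \tag{11}
$$

For a root $\rho$ of level $\ell\ge1$, put $K_\rho=\prod_{\rho'\ne\rho}|1-\rho/\rho'|$, the product being over all other roots. By (10) and (11), $\log K_\rho\ge(d_\ell/4)\log T-O(d_\ell)$. Take $T$ large enough that $K_\rho\ge e^{2d_\ell}$. For a constant $\eta\in(0,1]$, attach to $\rho$ the cluster

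$$
\rho(1+aw_\rho/\ell),\qquad a=0,\dots,\ell-1,\qquad w_\rho=\eta/K_\rho.
$$

Its width is less than a quarter of a grid step. Let $\mathcal Y$ consist of the point one, together with the clusters and midpoints of levels $1,\dots,L$. It has $(\ell+1)d_\ell$ points in each level $\ell\ge0$.

*Collapsing the clusters.* Fix $y\in\mathcal Y$ in level $\ell\ge1$, and consider any sum of terms $\log|1-y/y'|$ over points $y'\ne y$ of $\mathcal Y$ outside its cluster. We claim that moving every cluster point to its root changes the sum by $O(1)$.

For $y'$ in level $i$, the quantity $\log(y/y')$ moves by at most $e^{-2d_\ell}+e^{-2d_i}$. The derivative of the term with respect to this quantity is $O(1)$ if $i<\ell$, $O(d_\ell)$ if $i=\ell$, and $O(T^{\ell-i})$ if $i>\ell$. Multiplying by $(i+1)d_i$ and summing over $i$ proves the claim.

In particular, $|q(y)|=O(w_\rho K_\rho)=O(\eta)$ on every cluster. Fix $\eta$ as a small absolute multiple of $\sqrt\tau$, so that $q^2\le\tau$ there.

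*Bounding $D$.* Let $y$ be a midpoint of level $\ell\ge1$. The preceding level contains $\ell d_\ell/4$ points. After collapsing, (10) and (11) give

$$
\log D(y)\ge\ell d_\ell\{\tfrac14\log T-O(1)\}.
$$

Next let $y$ belong to the cluster of a root $\rho$ of level $\ell\ge1$. Its own cluster contributes at least

$$
(\ell-1)\log\{\eta/(2\ell)\}-(\ell-1)\log K_\rho
$$

to $\log D(y)$. Collapse the remaining terms and combine them with $-(\ell-1)\log K_\rho$. This gives a weighted sum of terms $\log|1-\rho/y'|$. Midpoints in $\mathcal Y$ have weight one, the other roots of level $i\ge1$ have weight $i-\ell+1$, and the point one has weight $2-\ell$.

By (10) and (11), levels $i\ge\ell$ contribute $O(d_\ell)$. Level $\ell-t$ has total weight $(2-t)4^{-t}d_\ell$ and total absolute weight at most $(t+2)4^{-t}d_\ell$. The lower levels therefore contribute

$$
d_\ell\log T\sum_{t=1}^{\ell}t(2-t)4^{-t}+O(d_\ell).
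$$

The terms with $t\ge2$ are nonpositive, so each partial sum is at least the infinite sum, which equals $4/27$. Also $(\ell-1)\log(2\ell/\eta)$ is at most $d_\ell$ times a constant depending on $\tau$. For large $T$, every point of $\mathcal Y$ in level $\ell\ge1$ thus satisfies

$$
\log D(y)\ge d_\ell\{\tfrac4{27}\log T-C_\tau\},
$$

where $C_\tau$ depends only on $\tau$. By (10), $D(1)\to1$ as $T\to\infty$. Consequently $\sum_yD(y)^{-1}\to1$, uniformly in $L$. Fix $T=T(\tau)$ so that the bound in (8) exceeds $\tau$.

*The matrices.* The roots and midpoints of levels $0,\dots,L$ interlace. Apply construction (i) of Section B with $k=1$, taking $\mathbf C$ to contain the point one and all cluster points. Then

$$
u_\tau(\boldsymbol\Sigma_{1|2})\le d,\qquad u_\tau(\boldsymbol\Sigma_1)\ge|\mathcal Y|\ge\tfrac34(L+1)d.
$$

Both spectra lie in $[1,2T^L]$. For the largest $L$ with $2T^L\le\kappa$, we have $L+1>\log(\kappa/2)/\log T\ge(\log\kappa)/(2\log T)$. ∎

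### D | Proof of Proposition 4

Let $\mathcal K_j=\operatorname{span}(\boldsymbol\beta_1,\dots,\boldsymbol\Sigma_1^j\boldsymbol\beta_1)$ and $\mathcal V=\operatorname{span}(\boldsymbol\gamma^T)$. By (2) and induction,

$$
\mathcal K_j\subseteq\mathcal E_{\boldsymbol\Sigma_{1|2}}(\boldsymbol\beta_1)+\sum_{i=0}^{j-1}\boldsymbol\Sigma_{1|2}^i\mathcal V.
$$

The envelope therefore has dimension at least $\dim\mathcal K_j-jk$ for every $j$.

For the converse, put $\mathcal L_j=\mathcal K_j^\perp$. These spaces decrease to a $\boldsymbol\Sigma_1$-invariant space $\mathcal L_\infty$. For $j\ge1$, let $\delta_j=\dim(\mathcal L_{j-1}/\mathcal L_j)$. If $\mathbf v$ and $\boldsymbol\Sigma_1\mathbf v$ both lie in $\mathcal L_j$, then $\mathbf v\in\mathcal L_{j+1}$. Thus $\boldsymbol\Sigma_1$ induces an injection $\mathcal L_j/\mathcal L_{j+1}\to\mathcal L_{j-1}/\mathcal L_j$, and $\delta_j$ is nonincreasing.

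Working downward in $j$, choose $\min(k,\delta_j)$ vectors in $\mathcal L_{j-1}$ that are independent modulo $\mathcal L_j$. By the injection, we can include among them the images under $\boldsymbol\Sigma_1$ of the vectors chosen at step $j+1$. Let $\mathcal T$ be spanned by all the chosen vectors and $\mathcal L_\infty$. Then $\mathcal S=\mathcal T^\perp$ contains $\operatorname{span}(\boldsymbol\beta_1)$, and

$$
\dim\mathcal S=\dim\mathcal K_0+\sum_{j\ge1}\max(\delta_j-k,0)=\max_{j\ge0}(\dim\mathcal K_j-jk).
$$

The matrix $\boldsymbol\Sigma_1$ maps every chosen vector into $\mathcal T$, except possibly the at most $k$ vectors chosen at step one. In an orthonormal basis adapted to $\mathcal S\oplus\mathcal T$, we can therefore write

$$
\boldsymbol\Sigma_1=\mathbf H\begin{pmatrix}\mathbf I&\mathbf M\\ \mathbf M^T&\mathbf I\end{pmatrix}\mathbf H,
$$

where $\mathbf H$ is block diagonal and positive definite, $\operatorname{rank}(\mathbf M)\le k$ and $\|\mathbf M\|<1$. Take a singular value decomposition $\mathbf M=\sum_i\sigma_i\mathbf a_i\mathbf b_i^T$, and put

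$$
\mathbf B=\mathbf H\sum_i\sigma_i\begin{pmatrix}\mathbf a_i\\ \mathbf b_i\end{pmatrix}\begin{pmatrix}\mathbf a_i\\ \mathbf b_i\end{pmatrix}^T\mathbf H.
$$

This matrix is positive semidefinite of rank at most $k$, so it equals $\boldsymbol\gamma^T\boldsymbol\Sigma_2\boldsymbol\gamma$ for some $\boldsymbol\gamma$. The matrix $\boldsymbol\Sigma_{1|2}=\boldsymbol\Sigma_1-\mathbf B$ is block diagonal, and it is positive definite because every $\sigma_i<1$. Hence $\mathcal E_{\boldsymbol\Sigma_{1|2}}(\boldsymbol\beta_1)\subseteq\mathcal S$. ∎

### E | Proof of Proposition 5

Let $\mathbf G=\mathbb X\mathbb X^T$ have positive eigenvalues $\lambda_1>\lambda_2>\cdots$ and unit eigenvectors $\mathbf u_1,\mathbf u_2,\dots$. Let $\mathcal U_m$ be the span of the first $m$ eigenvectors, and let $\mathbf Q$ project onto the orthogonal complement of the centered conditioning variables. For a centered response $\mathbf y$, the norm of the PPLS residual is $\min_{P\in\mathcal P_d}\|P(\mathbf{QGQ})\mathbf{Qy}\|$.

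Put $K=k+1$ and $\mu_l=\lambda_{lK}$ for $l=1,\dots,d$. For $a=1,\dots,k$, define

$$
\mathbf z_a=\sum_{i=0}^d\zeta_{ai}\mathbf u_{a+iK},\qquad
\zeta_{ai}^2=\frac{\prod_{l=1}^d(\lambda_{a+iK}-\mu_l)}{\prod_{0\le l\le d,\ l\ne i}(\lambda_{a+iK}-\lambda_{a+lK})}.
$$

The ratios are positive by interlacing, and the $\mathbf z_a$ lie in the column space of $\mathbb X$. We condition on them.

Partial fractions give $\sum_i\zeta_{ai}^2/(\lambda_{a+iK}-\mu_l)=0$. Hence the vector $\mathbf v_{al}=\sum_i\zeta_{ai}\mathbf u_{a+iK}/(\lambda_{a+iK}-\mu_l)$ is orthogonal to all the conditioning variables. Since $\mathbf G\mathbf v_{al}=\mu_l\mathbf v_{al}+\mathbf z_a$, it is an eigenvector of $\mathbf{QGQ}$ with eigenvalue $\mu_l$. So is $\mathbf u_{lK}$. These $Kd=m-k$ orthogonal vectors span $\mathbf Q\mathcal U_m$.

With $P(x)=\prod_l(1-x/\mu_l)$, the matrix $P(\mathbf{QGQ})$ annihilates $\mathbf Q\mathcal U_m$. On $\mathcal U_m^\perp$, the matrix $\mathbf{QGQ}$ equals $\mathbf G$ and has its eigenvalues in $[0,\mu_d]$, where $0\le P\le1$. The PPLS residual is therefore no longer than the projection of $\mathbf y$ onto $\mathcal U_m^\perp$, which is the PCR residual.

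Conversely, suppose that some $k$ variables have the property for $m+1$. Then every $\mathbf y\in\mathcal U_{m+1}$ is fitted exactly, so $\mathbf{Qy}$ lies in a sum of at most $d$ eigenspaces of $\mathbf{QGQ}$ with positive eigenvalues. A real vector space is not a finite union of proper subspaces, so one such sum contains all of $\mathbf Q\mathcal U_{m+1}$.

If $\mathbf{QGQv}=\mu\mathbf v$ with $\mu>0$, then $(\mathbf G-\mu\mathbf I)\mathbf v$ lies in the span of the $k$ variables. Since $\mathbf G-\mu\mathbf I$ has nullity at most one, each such eigenspace has dimension at most $K$. Thus $m+1-k\le Kd$, which contradicts $m=Kd+k$. ∎
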